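# Sketching Tensors from Fewer Rank-One Measurements with a Linear Read-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensorized Random Projection preserves the norm of an order-$q$ tensor using about $\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\log^q(1/\delta)$ rank-one measurements. Meister, Sarlos and Woodruff showed that this sketch needs the second term. We show that the term shrinks if a linear map may be applied to the measured values. For fixed $q\ge2$, $\epsilon$ and $\eta>0$, we construct a linear sketch that uses $O(\log^{(q+1)/2+\eta}(1/\delta))$ rank-one measurements. We also give a bound for general $\epsilon$.

We then prove three limits on such savings, for large enough mode size.

- Saving a factor $\kappa$ on the second term forces the read-out to amplify noise by a factor $\Omega(\kappa)$.
- For odd $q$, our bound is optimal in $\epsilon$ and $\delta$, up to $\log^\eta(1/\delta)$, among Gaussian tensor network sketches with one node per mode.
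- A Gaussian sketch built from any nonnegative core needs $\Omega(\log^{q/3}(1/\delta))$ measurements.

The last bound follows from an inequality with no dependence on order or dimension: a nonnegative tensor whose flattenings all have rank at most $r$ has Frobenius norm at most $r^{3/2}$ times its spectral norm. For unrestricted linear sketches the optimal exponent remains open. We show that a lower bound of $\log^{\Omega(q)}(1/\delta)$ there would imply that the $q\times q$ determinant has tensor rank $q^{\Omega(q)}$.

## 1 Introduction

A *rank-one measurement* of $x\in\mathbb R^{n^q}$ is an inner product $\langle u^1\otimes\cdots\otimes u^q,x\rangle$. When $x=x^1\otimes\cdots\otimes x^q$, as for the polynomial kernel, it is a product of $q$ short inner products. It can then be evaluated without forming $x$. Such measurements are also a standard model of access to implicitly represented tensors [19].

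Kar and Karnick [15] proposed sketching with independent random measurements of this kind. Meister, Sarlos and Woodruff [18] named this sketch the Tensorized Random Projection and determined its size almost exactly. Throughout, we write

$$p=\ln(1/\delta),\qquad A=\epsilon^{-2}p,\qquad B=\epsilon^{-1}p^q .$$

They proved that the sketch needs $\Omega(A+B)$ rows, and that this many suffice when $\delta<\epsilon$. Ahle and Knudsen [2] proved the upper bound without that restriction. The term $A$ is necessary for every Johnson–Lindenstrauss map in high dimension [13, 14]. The term $B$ comes from the heavy tail of a product of $q$ random factors.

The factor $p^q$ is also necessary for the Kronecker fast Johnson–Lindenstrauss transform [5]. The recursive sketches of [1] avoid it in their output dimension, but their rows do not have rank one. Recent work sharpens the subspace embedding guarantee of the original sketch [6]. We know of no earlier linear sketch with the same guarantee that uses $o(p^q)$ rank-one measurements for large $n$.

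We ask whether $p^q$ measurements are needed once the measured values may be combined linearly. The resulting sketch is still linear and oblivious. This is the property for which [18] prefers its sketch to estimators based on medians.

### 1.1 Our Contributions

#### 1.1.1 A Sketch with Fewer Measurements

Let $\sigma=(q+1)/(2q)$. For fixed $q\ge 2$ and $\eta>0$, Theorem 2.1 gives a sketch with

$$O\big(A+p^\eta(B^{\sigma}+A^{\sigma}B^{1-\sigma})\big)$$

measurements and output dimension $O(A)$. For constant $\epsilon$, the exponent of $p$ falls from $q$ to $(q+1)/2+\eta$.

The idea is easiest to see for $q=2$. Map $x^1$ and $x^2$ to $D\times D$ matrices by Gaussian linear maps, and output their normalized product. Its norm concentrates well enough once $D^3\gtrsim p^2$. The schoolbook algorithm computes the product from $D^3$ rank-one measurements. Fast matrix multiplication computes the same product from fewer. The individual measurements still have heavy tails, but these cancel in the read-out.

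For general $q$ we use the tensor of the complete graph on $q+1$ vertices. We rely on Zhou's bound for its asymptotic rank [23], which extends the matrix multiplication bound $\omega\le9/4$ of [20]. For constant $\epsilon$ and $q\ge3$, the older bound of [8] would give the exponent $0.773q$ in the same way.

The sketch is a Gaussian tensor network embedding, a family studied in [17, 21]. Its analysis uses Latała's theorem [16], in a manner close to [5].

#### 1.1.2 Lower Bounds

Theorem 3.1 extends the lower bound of [18] to every distribution of rank-one rows, and to read-outs with bounded noise gain. Theorem 3.2 matches all three terms of our upper bound, up to $p^\eta$, for network cores, odd $q$ and large $n$.

Theorem 3.3 shows that no nonnegative core achieves an exponent below $q/3$ for large $n$. It rests on a bound for the ratio of the Frobenius and spectral norms (Theorem 3.4). Earlier bounds on this ratio include dimension-dependent ones for nonnegative tensors [7] and sharp ones for rank two [9].

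#### 1.1.3 Signed Cores

Theorem 4.1 builds a sketch from Kronecker powers of the determinant. For constant $\epsilon$ and large $q$, its flattening ranks are only $p^{O(q/\log q)}$. So nonnegativity is essential to our argument. The example also shows that $p^{o(q)}$ measurements would suffice if the determinant has tensor rank $q^{o(q)}$.

### 1.2 Preliminaries

We assume that $q\ge2$ is fixed, $0<\epsilon\le1/2$, and $0<\delta\le\delta_0(q)$ for a sufficiently small $\delta_0(q)\le e^{-2}$. Implied constants may depend on $q$ and $\eta$.

**Definition 1.1 (Sketch).** An *$(\epsilon,\delta)$-sketch* is a random linear map $S$ on $\mathbb R^{n^q}$ such that, for every fixed $x$,
$$\Pr\big[\|Sx\|_2^2=(1\pm\epsilon)\|x\|_2^2\big]\ge1-\delta .$$
It *uses $m$ measurements* if almost surely $S=M\Phi$, where $\Phi$ has $m$ rows and each row is a tensor product of $q$ unit vectors. We call $M$ the *read-out*. The matrices $M$ and $\Phi$ may be dependent.

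We call the modes of a tensor its *legs*. Its *rank* is the least number of rank-one tensors that sum to it. A *flattening* is the matrix obtained by splitting the legs into two nonempty sets. The rank of a flattening is at most the rank of the tensor. The Kronecker product $T\boxtimes T'$ merges corresponding legs, and rank is submultiplicative under it.

For a partition $\mathcal P$ of the legs, let
$$\|T\|_{\mathcal P}=\max\Big\langle T,\bigotimes_{C\in\mathcal P}u_C\Big\rangle ,$$
where $u_C$ ranges over unit vectors on the legs in $C$. Merging blocks cannot decrease this norm. The partition with one block gives the Frobenius norm $\|T\|_F$. The partition into singletons gives the spectral norm $\|T\|_{\rm sp}$.

**Definition 1.2 (Core).** A *core* is a tensor $T\in\mathbb R^{d_0\times\cdots\times d_q}$ with $\|T\|_F=1$. Viewing it as a matrix with $d_0$ rows, define
$$S_T=T\,(G_1\otimes\cdots\otimes G_q),$$
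where the $G_j\in\mathbb R^{d_j\times n}$ are independent standard Gaussian matrices. Let $\gamma_\ell(T)$ be the maximum of $\|T\|_{\mathcal P}$ over partitions of $\{0,\dots,q\}$ into $\ell+1$ blocks.

If $T=\sum_{i\le m}v_{i0}\otimes\cdots\otimes v_{iq}$, then
$$S_Tx=\sum_{i\le m} v_{i0}\Big\langle\bigotimes_{j=1}^q G_j^\top v_{ij},\,x\Big\rangle .$$
So $\operatorname{rank}(T)$ measurements suffice for $S_T$. Conversely, if $n\ge\max_{j\ge1}d_j$, each $G_j$ almost surely has a right inverse. A factorization $S_T=M\Phi$ with $m$ measurements then gives $\operatorname{rank}(T)\le m$.

**Definition 1.3 (Network core).** Choose positive integers $D_{ij}=D_{ji}$ for $0\le i<j\le q$. The *graph tensor* is
$$\sum_a\ \bigotimes_{j=0}^q e_{(a_{ij})_{i\ne j}},$$
where the sum runs over all labelings $a_{ij}=a_{ji}\in[D_{ij}]$. A *network core* is a direct sum of $L$ copies of a graph tensor, scaled to unit norm.

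Taking every $D_{ij}=1$ gives the Gaussian Tensorized Random Projection with $L$ rows. A path on $1,\dots,q$ gives the tensor train projection of [21]. A star centered at $0$, with $L=1$, gives a Kronecker product of Gaussian matrices.

We use three known results.

**Fact 1.4 (Latała [16]).** For a tensor $Z$ of order $d$, independent standard Gaussian vectors $h_1,\dots,h_d$, and $p\ge2$,
$$\|\langle Z,h_1\otimes\cdots\otimes h_d\rangle\|_{L_p}\le C_d\sum_{\mathcal Q}p^{|\mathcal Q|/2}\|Z\|_{\mathcal Q}.$$
The sum is over all partitions of the legs.

**Fact 1.5 (Zhou [23, Theorem 1.1]).** Let $K$ be the graph tensor on $q+1$ vertices with every $D_{ij}=2$. Over every field,
$$\lim_{k\to\infty}\operatorname{rank}(K^{\boxtimes k})^{1/k}\le2^{(q+1)^2/4}.$$
Zhou reports that Khoruzhii obtained this bound independently.

**Fact 1.6 ([13, 14]).** Suppose a random linear map $\mathbb R^N\to\mathbb R^d$ preserves each fixed squared norm to within $1\pm\epsilon$ with probability at least $1-\delta$. Then $d=\Omega(\min(N,A))$.

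## 2 Main Theorem and its Proof

**Theorem 2.1.** *Fix $q\ge2$ and $\eta>0$, and let $\sigma=(q+1)/(2q)$. For every $n$ there is an $(\epsilon,\delta)$-sketch on $\mathbb R^{n^q}$ with output dimension $O(A)$ that uses*
$$m=O\big(A+p^\eta(B^\sigma+A^\sigma B^{1-\sigma})\big)$$
*measurements.*

Section 2.1 gives a criterion for a core to yield a sketch. Section 2.2 examines the complete graph, and Section 2.3 chooses the parameters.

### 2.1 Concentration for an Arbitrary Core

**Theorem 2.2.** *There is $c=c(q)\in(0,1]$ such that $S_T$ is an $(\epsilon,\delta)$-sketch for every $n$ whenever*
$$\gamma_1(T)^2\le \frac{c\,\epsilon^2}{p}\qquad\text{and}\qquad\gamma_\ell(T)^2\le \frac{c\,\epsilon}{p^{\ell}}\quad(1\le\ell\le q).\tag{1}$$

*Proof.* Fix a unit vector $x$. Give it an extra leg $0$ of dimension one, and set $Y=T\boxtimes x$. Then $\|Y\|_F=1$, and Lemma 2.3(b) below gives $\gamma_\ell(Y)\le\gamma_\ell(T)=:\gamma_\ell$. Let $g_j$ be the vectorization of $G_j$. The vector $S_Tx$ is the contraction of $Y$ with $g_1,\dots,g_q$.

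For $U\subseteq[q]$, contract two copies of $Y$ along every leg outside $U$, including leg $0$. Call the result $Z_U$. Its legs are $U\cup U'$, where $U'$ is a second copy of $U$. Writing $g_jg_j^\top=I+(g_jg_j^\top-I)$ and expanding gives
$$\|S_Tx\|_2^2-1=\sum_{U\ne\emptyset}\Big\langle Z_U,\bigotimes_{j\in U}(g_jg_j^\top-I)\Big\rangle .\tag{2}$$

*Decoupling.* Let $g_j'$ be independent copies of the $g_j$. Put $h_j=(g_j+g_j')/\sqrt2$ and $h_j'=(g_j-g_j')/\sqrt2$. These are independent standard Gaussian vectors, and
$$g_jg_j^\top-g_j'g_j'^\top=h_jh_j'^\top+h_j'h_j^\top .$$
Averaging the left side over $g'_j$ gives $g_jg_j^\top-I$. By Jensen's inequality, the triangle inequality and Fact 1.4, the $L_p$ norm of the $U$-th term of (2) is at most
$$2^{|U|}\Big\|\Big\langle Z_U,\bigotimes_{j\in U}h_jh_j'^\top\Big\rangle\Big\|_{L_p}=O\Big(\sum_{\mathcal Q}p^{|\mathcal Q|/2}\|Z_U\|_{\mathcal Q}\Big).\tag{3}$$

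*Partition norms of $Z_U$.* Let $\mathcal Q$ have $\ell$ blocks. Assign each block to one of the sides $U,U'$ that it meets. Suppose $s$ blocks go to $U$ and $t=\ell-s$ go to $U'$. We claim that
$$\|Z_U\|_{\mathcal Q}\le\gamma_s\gamma_t .\tag{4}$$

Take unit test vectors $u_C$. If $C$ is assigned to $U$, view $u_C$ as a linear map from the legs $C\cap U$ to the legs $C\cap U'$, and apply it to the first copy of $Y$. An empty set of legs stands for $\mathbb R$. Apply the remaining test vectors to the second copy in the same way, with the sides exchanged.

The two resulting tensors have the same legs, and their inner product is $\langle Z_U,\bigotimes_Cu_C\rangle$. Leg $0$ is untouched in both. Lemma 2.3(a) therefore bounds their Frobenius norms by $\gamma_s$ and $\gamma_t$. This proves (4).

*Conclusion.* If $\ell=1$, then (1) and (4) give $p^{1/2}\|Z_U\|_{\mathcal Q}\le\sqrt c\,\epsilon$.

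If $\ell\ge2$, we can arrange that $s,t\ge1$. Choose a block $C$ that meets $U$. If another block meets $U'$, assign these two blocks to $U$ and $U'$ respectively. Otherwise $C\supseteq U'$, and we assign $C$ to $U'$ and the other blocks to $U$. Now (1) and (4) give $p^{\ell/2}\|Z_U\|_{\mathcal Q}\le c\,\epsilon$.

By (3), the $L_p$ norm of (2) is $O(\sqrt c\,\epsilon)$. This is at most $\epsilon/e$ for small $c$. Markov's inequality bounds the failure probability by $e^{-p}=\delta$. ∎

**Lemma 2.3.** *Let $T$ be a real tensor.*

*(a) Let $C_1,\dots,C_s$ be disjoint nonempty sets of legs, and let $M_i$ be a linear map on the legs $C_i$. Let $\mathcal P$ consist of the $C_i$ and, if any legs remain, one block containing them. Then*
$$\|(M_1\otimes\cdots\otimes M_s\otimes I)T\|_F\le\|T\|_{\mathcal P}\prod_i\|M_i\|_F .$$

*(b) For every partition $\mathcal P$, we have $\|T\boxtimes x\|_{\mathcal P}\le\|T\|_{\mathcal P}\|x\|_F$.*

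*(c) If $\mathcal P$ has at least two blocks, then $\|T\oplus\cdots\oplus T\|_{\mathcal P}\le\|T\|_{\mathcal P}$.*

*Proof.* (a) Contract $T$ with one row from each $M_i$. The squared norm of the result is at most $\|T\|_{\mathcal P}^2$ times the product of the squared norms of those rows. Sum over all choices of rows.

(b) A unit test vector on a block $C$ is a matrix $M_C$ from the legs of $T$ in $C$ to those of $x$, with $\|M_C\|_F=1$. The value of the test is $\langle(\bigotimes_CM_C)T,x\rangle$. Apply (a) and Cauchy–Schwarz.

(c) Let $u_C^{(i)}$ be the component of $u_C$ on the $i$-th summand. The value of the test is at most $\|T\|_{\mathcal P}\sum_i\prod_C\|u_C^{(i)}\|_2$. Bound all but two factors by $1$ and apply Cauchy–Schwarz. ∎

### 2.2 The Complete Graph Core

Let $E=\binom{q+1}2$, so that $(q+1)^2/4=\sigma E$. Let $T_{L,D}$ be the network core with $L$ copies and every $D_{ij}=D$.

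**Lemma 2.4.** *Let $D$ be a power of two, and put $e_\ell=E-\binom{q+1-\ell}2$. Then*
$$\gamma_\ell(T_{L,D})^2\le\frac1{LD^{e_\ell}}\quad(1\le\ell\le q),\qquad\operatorname{rank}(T_{L,D})=O(LD^{\sigma E+\eta}).$$

*Proof.* Consider a partition into $\ell+1$ blocks with $f$ edges inside blocks. Then $f\le\binom{q+1-\ell}2$, with equality when all but one of the blocks are singletons.

Pair one unnormalized graph tensor with unit test vectors. First sum over the labels of the edges inside blocks. Each such sum is a partial trace, which increases the norm of one test vector by a factor of at most $\sqrt D$.

Every remaining label occurs in exactly two different tensors. Contracting two tensors over all their shared labels is a matrix product, under which the Frobenius norm is submultiplicative. So the value of the test is at most $D^{f/2}$. The direct sum has squared Frobenius norm $LD^E$, and Lemma 2.3(c) gives the first claim.

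For $D=2^k$ the graph tensor is $K^{\boxtimes k}$. The second claim is therefore Fact 1.5 over $\mathbb R$. ∎

### 2.3 Proof of Theorem 2.1

If $B\le A$, take $D=1$ and $L=\lceil A/c\rceil$. Condition (1) holds, and the rank is $O(A)$.

Now suppose $B>A$, and set
$$D_*=\min\big(B^{1/E},\,(B/A)^{1/(E-q)}\big),\qquad L=\Big\lceil \frac{B}{cD_*^E}\Big\rceil .$$
Since $E-q=\binom q2$ and $B/A\le p^{q-1}$, we have $1\le D_*\le p$. Let $D$ be the power of two in $[D_*,2D_*)$. These choices give
$$LD^{E}\ge B/c,\qquad LD^q\ge A/c .$$

The sequence $e_\ell$ is concave, with $e_1=q$ and $e_q=E$. For $\theta=(\ell-1)/(q-1)$ it follows that
$$LD^{e_\ell}\ge(LD^q)^{1-\theta}(LD^E)^\theta\ge \frac{A^{1-\theta}B^\theta}{c}\ge\frac{p^\ell}{c\,\epsilon}.$$
By Lemma 2.4, condition (1) holds. Hence $S_{T_{L,D}}$ is an $(\epsilon,\delta)$-sketch.

Since $B/D_*^E\ge1$, we have $L=O(B/D_*^E)$. Also $(1-\sigma)E/(E-q)=\sigma$. The number of measurements is therefore
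$$O\big(p^\eta BD_*^{-(1-\sigma)E}\big)=O\big(p^\eta\max(B^\sigma,\;A^\sigma B^{1-\sigma})\big).$$

Finally, run this construction with parameters $(\epsilon/3,\delta/2)$. Compose it with an independent Gaussian Johnson–Lindenstrauss map that has the same parameters and $O(A)$ rows. The composition changes only the read-out. ∎

## 3 Lower Bounds on the Number of Measurements

The ratio $\|M\|_F^2/\|S\|_F^2$ compares the response of the read-out to white measurement noise with the response of the sketch to a white input. We call it the *noise gain*. Our first bound applies to all sketches.

**Theorem 3.1.** *Suppose an $(\epsilon,\delta)$-sketch $S=M\Phi$ uses $m$ measurements, and $\|M\|_F^2\le\kappa\|S\|_F^2$ almost surely. Then*
$$m\kappa=\Omega(\min(n^q,B)).$$

If the rows of $S$ have rank one, then $M$ is diagonal and $\kappa=1$. Together with Fact 1.6, this gives $m=\Omega(\min(n^q,A+B))$ for every joint distribution of rank-one rows. The smaller of the identity and the Tensorized Random Projection attains this bound. The saving in Theorem 2.1 therefore requires a read-out that amplifies noise.

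The next two bounds allow any noise gain.

**Theorem 3.2.** *Let $T$ be a network core and let $n\ge\max_{j\ge1}d_j$. Suppose $S_T$ is an $(\epsilon,\delta)$-sketch using $m$ measurements. If $q$ is odd, then*
$$m=\Omega\big(A+B^\sigma+A^\sigma B^{1-\sigma}\big).$$
*If $q$ is even, then $m=\Omega\big(A+B^{(q+2)/(2q+2)}\big)$.*

**Theorem 3.3.** *Let $T$ be a core with nonnegative entries, and suppose $S_T$ is an $(\epsilon,\delta)$-sketch. Then some flattening of $T$ has rank $\Omega(B^{1/3})$. In particular, for $n\ge\max_{j\ge1}d_j$, the sketch $S_T$ needs $\Omega(\epsilon^{-1/3}p^{q/3})$ measurements.*

Theorem 3.3 rests on the following inequality.

**Theorem 3.4.** *Let $T$ be a nonnegative tensor of any order at least two and any dimensions. If all its flattenings have rank at most $r$, then*
$$\|T\|_F^2\le r^3\,\|T\|_{\rm sp}^2 .$$

The exponent $3$ cannot be replaced by a constant below $2$. For even order $Q$, the graph tensor with every $D_{ij}=D$ has $r=D^{Q^2/4}$ and squared norm ratio $D^{Q(Q-1)/2}$.

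We prove Theorems 3.1–3.3 in Appendix A and Theorem 3.4 in Appendix B.

## 4 Signed Cores and the Determinant

Let $\det_q=\sum_{\pi}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\cdots\otimes e_{\pi(q)}$, and let $R_q$ be its rank over $\mathbb R$.

**Theorem 4.1.** *Let $q\ge55$ and $\lambda=2/\ln(q/e^3)$. There is a core $T$ such that:*

1. *$S_T$ is an $(\epsilon,\delta)$-sketch for every $n$;*
2. *every flattening of $T$ has rank $O(\epsilon^{-2}p^{54+\lambda q\ln2})$;*
3. *$\operatorname{rank}(T)=O(\epsilon^{-2}p^{54+\lambda\ln R_q})$.*

The proof is in Appendix C. By item 2, flattening ranks cannot prove a lower bound above $p^{O(q/\log q)}$ for general cores at constant $\epsilon$. Item 3 has the following consequence.

**Corollary 4.2.** *Let $a>0$. Suppose that for every large $q$, all $(1/2,\delta)$-sketches need $\Omega(p^{aq})$ measurements once $n$ is large in terms of $q$ and $\delta$. Then $\det_q$ has rank at least $q^{(a/2-o(1))q}$ over both $\mathbb R$ and $\mathbb C$.*

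*Proof.* Letting $p\to\infty$ in item 3 gives $aq\le54+\lambda\ln R_q$. This is the claim over $\mathbb R$. The real part of a complex rank-one tensor of order $q$ has real rank at most $2^q$. So the complex rank is at least $2^{-q}R_q$. ∎

The published lower bounds on the rank of $\det_q$ that we know of are singly exponential in $q$. See [12] for background.

## 5 Conclusion

For constant $\epsilon$, a linear read-out lowers the exponent of $\log(1/\delta)$ in the number of rank-one measurements from $q$ to $(q+1)/2+\eta$. The exponent $(q+1)/2$ is optimal for network cores when $q$ is odd. For nonnegative cores the optimal exponent lies between $q/3$ and $(q+1)/2$.

These results count measurements in exact arithmetic. The constants inherited from Fact 1.5 are not explicit, and we make no claim about practical running time.

Two questions remain. The first is the best exponent in Theorem 3.4, which lies in $[2,3]$. The second is the optimal number of measurements when both the sketch and its noise gain are unrestricted. There we have no lower bound beyond Fact 1.6.

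## A Proofs of Theorems 3.1–3.3

The lower bound of [18] makes one row of the sketch unusually large. A read-out can cancel that row. We instead shift the Gaussian input in the direction that attains the spectral norm of the whole map.

**Lemma A.1.** *Let $g=(g_1,\dots,g_q)$ be standard Gaussian, and let $\mathcal G$ be a set with $\Pr[g\in\mathcal G]\ge1-\delta$. Let $u=(u_1,\dots,u_q)$ consist of unit vectors, and put $h=\sqrt{p/(8q^3)}$. With probability at least $3/4$, the points $g+ihu$ for $i=0,\dots,2q$ all lie in $\mathcal G$.*

*Proof.* For $0\le t\le2qh$ we have $\|tu\|_2^2\le p/2$. The density of $g+tu$ with respect to the law of $g$ has $L_2$ norm $e^{\|tu\|_2^2/2}\le e^{p/4}$. By Cauchy–Schwarz,
$$\Pr[g+tu\notin\mathcal G]\le\delta^{1/2}e^{p/4}=\delta^{1/4}.$$
Take a union bound, with $\delta_0(q)\le(8q+4)^{-4}$. ∎

We pair this with a finite difference estimate. Suppose $f$ is a polynomial of degree at most $2q$, its $t^{2q}$ coefficient is $\alpha$, and $|f(ih)|\le\beta$ for $i=0,\dots,2q$. Its $2q$-th finite difference is $(2q)!\,h^{2q}\alpha$. Hence
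$$|\alpha|\le\frac{4^q\beta}{(2q)!\,h^{2q}}=O(\beta p^{-q}).\tag{5}$$

**Proof of Theorem 3.1.** Let $x(g)=g_1\otimes\cdots\otimes g_q$, with $g_j\in\mathbb R^n$ standard Gaussian. By Fubini's theorem, we can fix a realization $S=M\Phi$ that satisfies the hypotheses and for which
$$\mathcal G=\big\{g:\ \|Sx(g)\|_2^2=(1\pm\epsilon)\|x(g)\|_2^2\big\}$$
has measure at least $1-\delta$. View $S$ as a tensor of order $q+1$.

Membership in $\mathcal G$ depends only on the directions of the $g_j$, which are independent of their lengths. So
$$\|S\|_F^2=\mathbb E\|Sx(g)\|_2^2\ge(1-\epsilon)(1-\delta)n^q\ge n^q/4 .$$

Choose unit vectors $u_j$ with $\|Sx(u)\|_2=\|S\|_{\rm sp}$. By Lemma A.1 and Markov's inequality, some $g$ has all its shifts in $\mathcal G$ and satisfies $\sum_j\|g_j\|_2^2\le2qn$. The polynomial
$$f(t)=\|Sx(g+tu)\|_2^2-\|x(g+tu)\|_2^2$$
has $t^{2q}$ coefficient $\|S\|_{\rm sp}^2-1$. It also satisfies $|f(ih)|=O(\epsilon(n+p)^q)$. By (5),
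$$\|S\|_{\rm sp}^2=O(1+n^q/B).$$

Let $M_i$ be the columns of $M$ and $\phi_i$ the rows of $\Phi$. Then
$$\|S\|_F^2=\sum_i\langle M_i,S\phi_i\rangle\le\|S\|_{\rm sp}\sqrt m\,\|M\|_F\le\sqrt{m\kappa}\,\|S\|_{\rm sp}\|S\|_F .$$
Therefore $m\kappa\ge\|S\|_F^2/\|S\|_{\rm sp}^2=\Omega(\min(n^q,B))$. ∎

**Lemma A.2.** *If $S_T$ is an $(\epsilon,\delta)$-sketch for some $n$, then $\|T\|_{\rm sp}^2=O(1/B)$, and $d_j=\Omega(A)$ for $j=0,\dots,q$.*

*Proof.* On a unit rank-one input, the output of $S_T$ has the law of $T(g_1\otimes\cdots\otimes g_q)$ with standard Gaussian $g_j\in\mathbb R^{d_j}$. This law does not depend on $n$. Choose $u$ attaining the spectral norm, and apply Lemma A.1 and (5) to
$$f(t)=\Big\|T\bigotimes_j(g_j+tu_j)\Big\|_2^2-1 .$$
Here $\alpha=\|T\|_{\rm sp}^2$ and $\beta=\epsilon$, which gives the first claim.

The guarantee for rank-one inputs holds for every $n$, so we may take $n\ge A$. Fix every factor of the input except the $j$-th. The resulting random linear map on $\mathbb R^n$ has rank at most $\min(d_0,d_j)$. Identify its image isometrically with a subspace of $\mathbb R^{\min(d_0,d_j)}$, and apply Fact 1.6. ∎

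**Proof of Theorem 3.2.** Let $W=\prod_{i<j}D_{ij}$. The nonzero entries of $T$ equal $(LW)^{-1/2}$, and $\prod_jd_j=L^{q+1}W^2$. Lemma A.2 gives
$$LW=\Omega(B),\qquad LW^{2/(q+1)}=\Omega(A).$$

The flattening across a cut has rank $L$ times the product of the $D_{ij}$ that cross the cut. This rank is at most $m$. In particular $m\ge d_0=\Omega(A)$.

Suppose $q$ is odd. A uniformly random bisection of $\{0,\dots,q\}$ cuts each edge with probability $\sigma$. Averaging logarithms gives $m\ge LW^\sigma$. The claim now follows from
$$LW^\sigma\ge(LW)^\sigma\qquad\text{and}\qquad LW^\sigma=\big(LW^{2/(q+1)}\big)^\sigma(LW)^{1-\sigma}.$$

For even $q$, use cuts with sides of sizes $q/2$ and $q/2+1$. They cut each edge with probability $(q+2)/(2q+2)$, so $m\ge(LW)^{(q+2)/(2q+2)}$. ∎

**Proof of Theorem 3.3.** Let $r$ be the largest flattening rank of $T$. Theorem 3.4 and Lemma A.2 give $r^3\ge\|T\|_{\rm sp}^{-2}=\Omega(B)$. ∎

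## B Proof of Theorem 3.4

Normalize so that $\|T\|_F=1$. By adding a leg of dimension one if necessary, assume that the order is $2k$. Let $X=(X_1,\dots,X_{2k})$ have law $P(x)=T(x)^2$. Since $T$ is nonnegative, $T=\sqrt P$. We write $H$ for Shannon entropy in nats.

We obtain a good rank-one approximation by conditioning on a correlated copy of $X$. Auxiliary copies are a familiar tool for entropy inequalities [22], as is conditioning to approach a product measure [4]. The next lemma turns a rank bound into a suitable copy.

**Lemma B.1.** *Split the legs into sets $I$ and $J$, and suppose the corresponding flattening has rank at most $r$. There is a pair $(X,X')$ such that each of*
$$(X_I,X_J),\quad(X_I',X_J),\quad(X_I',X_J'),\quad(X_I,X_J')$$
*has law $P$, and $H(X\mid X')\ge H(X)-\ln r$.*

*Proof.* Maximize $H(X,X')$ over joint laws with these four marginals. The constraints are feasible, since we may take $X'=X$. By the minimax theorem and the Gibbs variational formula, the maximum equals the infimum over real functions $\varphi_1,\dots,\varphi_4$ of
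$$\ln\sum_{a,a',b,b'}e^{\varphi_1(a,b)+\varphi_2(a',b)+\varphi_3(a',b')+\varphi_4(a,b')}-\sum_{i=1}^4\mathbb E_P\varphi_i .$$

This expression is convex. It is invariant under the permutations of the $\varphi_i$ induced by $a\leftrightarrow a'$ and $b\leftrightarrow b'$, which act transitively. So we may assume that all four functions equal one function $\varphi$.

Let $w$ be the matrix with entries $e^{\varphi(a,b)}$. The expression becomes
$$4\ln\|w\|_{S_4}-4\,\mathbb E_P\varphi ,$$
where $S_t$ denotes the Schatten norm. View $T$ as its flattening. Hölder's inequality and the rank bound give
$$\langle w,T\rangle\le\|w\|_{S_4}\|T\|_{S_{4/3}}\le r^{1/4}\|w\|_{S_4}.$$
Jensen's inequality gives
$$\ln\langle w,T\rangle=\ln\mathbb E_P\big[w/\sqrt P\,\big]\ge\mathbb E_P\varphi+\tfrac12H(X).$$
The infimum is therefore at least $2H(X)-\ln r$. Subtract $H(X')=H(X)$. ∎

**Lemma B.2.** *For every finite random variable $V$ jointly distributed with $X$,*
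$$-\ln\|T\|_{\rm sp}^2\le\sum_jH(X_j\mid V)+H(X)-2H(X\mid V).$$

*Proof.* For each value $v$, the vectors $u_j(x_j)=\sqrt{P(x_j\mid v)}$ have unit norm. All terms of $\langle T,\bigotimes_ju_j\rangle$ are nonnegative. Keeping only those with $P(x\mid v)>0$ gives
$$\|T\|_{\rm sp}\ge\mathbb E\Bigg[\frac{\sqrt{P(X)\prod_jP(X_j\mid v)}}{P(X\mid v)}\ \Bigg|\ V=v\Bigg].$$
Take logarithms, apply Jensen's inequality, and average over $v$. ∎

**Proof of Theorem 3.4.** Fix a bisection $I,J$, and take $X'$ from Lemma B.1. For $j\in J$,
$$H(X_j\mid X')\le H(X_j\mid X_I')=H(X_j\mid X_I).$$
The same holds with $I$ and $J$ exchanged. Lemma B.2 with $V=X'$ now yields
$$-\ln\|T\|_{\rm sp}^2\le\sum_{j\in J}H(X_j\mid X_I)+\sum_{j\in I}H(X_j\mid X_J)-H(X)+2\ln r .\tag{6}$$

The mutual information of $X_I$ and $X_J$ equals that of $X_I'$ and $X_J$. By data processing, it is at most that of $X'$ and $X$. Hence
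$$H(X_I)+H(X_J)-H(X)\le\ln r .\tag{7}$$

We now average over a uniformly random bisection, as in the proof of Han's inequality [10]. Let $h_i$ be the average of $H(X_j\mid X_U)$ over sets $U$ of size $i$ and indices $j\notin U$. The sequence $h_i$ is nonincreasing. By the chain rule,
$$\mathbb E\sum_{j\in J}H(X_j\mid X_I)=kh_k\le\sum_{i<k}h_i=\mathbb E\,H(X_J).$$
The same holds with the sides exchanged. Averaging (6) and applying (7) gives
$$-\ln\|T\|_{\rm sp}^2\le\mathbb E\big[H(X_I)+H(X_J)-H(X)\big]+2\ln r\le3\ln r .\qquad∎$$

## C Proof of Theorem 4.1

Spectral norms of antisymmetric tensors are not multiplicative under Kronecker products [24]. So we must bound all Kronecker powers of $\det_q$ directly. We use an estimate for exterior products. It is related to the bounds on Majorana monomials in [3, 11], and we need it for degrees proportional to the dimension.

Give the real exterior algebra $\Lambda(\mathbb R^N)$ the inner product in which the standard monomials $e_U$, for $U\subseteq[N]$, are orthonormal.

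**Lemma C.1.** *Let $\omega\in\Lambda^s(\mathbb R^N)$, where $s$ is a positive multiple of $4$, and let $\xi$ be homogeneous. Then*
$$\|\omega\wedge\xi\|_2^2\le(eN/s)^{s/2}\,\|\omega\|_2^2\,\|\xi\|_2^2 .$$

*Proof.* Let $c_i$ be left exterior multiplication by $e_i$, and put $\Gamma_i=c_i+c_i^\top$. The $\Gamma_i$ are real symmetric involutions that anticommute. Let $\Gamma_U$ be their product over $U$ in increasing order. It is symmetric if $|U|\equiv0\pmod4$ and antisymmetric if $|U|\equiv2\pmod4$.

Write $\omega=\sum_{|U|=s}\omega_Ue_U$ and $\Omega=\sum_{|U|=s}\omega_U\Gamma_U$. The component of $\Omega\xi$ in degree $s+\deg\xi$ is $\omega\wedge\xi$. So it suffices to bound the operator norm of $\Omega$. Since $\Omega$ is symmetric, there is a real unit vector $v$ with
$$\|\Omega\|_{\rm op}^2=\langle v,\Omega v\rangle^2\le\|\omega\|_2^2\sum_{|U|=s}\langle v,\Gamma_Uv\rangle^2 .$$

For $\tau>0$, consider the operator
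$$\prod_{j=1}^N\big(I+\mathrm i\tau\,\Gamma_j\otimes\Gamma_j\big)=\sum_U(\mathrm i\tau)^{|U|}\,\Gamma_U\otimes\Gamma_U .$$
Each factor has norm $\sqrt{1+\tau^2}$. Evaluate the quadratic form at $v\otimes v$ and take real parts. Terms with $|U|$ odd are imaginary, and terms with $|U|\equiv2\pmod4$ vanish. This leaves
$$\sum_{|U|\equiv0\ (\mathrm{mod}\ 4)}\tau^{|U|}\langle v,\Gamma_Uv\rangle^2\le(1+\tau^2)^{N/2}.$$
Every term on the left is nonnegative. Keep those with $|U|=s$ and set $\tau^2=s/N$. ∎

**Lemma C.2.** *Let $q\ge55$, let $k$ be a positive multiple of $4$, and let $\Delta=(q!)^{-k/2}\det_q^{\boxtimes k}$. For every partition $\mathcal P$ of $[q]$ into at least $\ell$ blocks,*
$$\|\Delta\|_{\mathcal P}^2\le(e^3/q)^{k(\ell-54)/2}.$$

*Proof.* At most $54$ blocks have size greater than $q/e^4$. Merge them into one block $C_0$, which cannot decrease the norm. If there are none, let $C_0$ be any block. Call the other blocks $C_1,\dots,C_t$, so that $t\ge\ell-54$. Write $\beta_i=|C_i|$.

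Let $N=qk$, and index the basis of $\mathbb R^N$ by $[k]\times[q]$. On each leg, identify the basis vector $(a_1,\dots,a_k)\in[q]^k$ with $e_{1,a_1}\wedge\cdots\wedge e_{k,a_k}$. Up to one global sign, $\det_q^{\boxtimes k}$ is then the exterior product of the $q$ arguments.

Exterior multiplication within $C_i$ is a linear map into $\Lambda^{\beta_ik}(\mathbb R^N)$. It sends each basis vector to zero or to a signed monomial. Each monomial that occurs has $(\beta_i!)^k$ preimages. So the squared operator norm of this map is $(\beta_i!)^k$.

Apply these maps to the test vectors, and then apply Lemma C.1 once for each $i\ge1$. We obtain
$$\|\Delta\|_{\mathcal P}^{2/k}\le\frac{\beta_0!}{q!}\prod_{i=1}^t\beta_i!\,\Big(\frac{eq}{\beta_i}\Big)^{\beta_i/2}\le\prod_{i=1}^t\Big(\frac{e^3\beta_i}{q}\Big)^{\beta_i/2}.$$
The second step uses $\beta_i!\le\beta_i^{\beta_i}$ and $q!/\beta_0!\ge(q!)^{(q-\beta_0)/q}\ge(q/e)^{q-\beta_0}$.

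The function $(e^3\beta/q)^{\beta/2}$ is decreasing for $1\le\beta\le q/e^4$. So each factor is at most $(e^3/q)^{1/2}$, which is less than $1$. ∎

**Proof of Theorem 4.1.** Let $k$ be the least multiple of $4$ with $k\ge\lambda\ln p$, so that $(e^3/q)^{k/2}\le1/p$. For partitions with at least $\ell$ blocks we then have
$$\|\Delta\|_{\mathcal P}^2\le p^{54-\ell}.$$
This follows from Lemma C.2 when $\ell>54$, and from $\|\Delta\|_F=1$ otherwise.

Give $\Delta$ a leg $0$ of dimension one. Let $T$ be the normalized direct sum of $L=\lceil\epsilon^{-2}p^{54}/c\rceil$ copies of $\Delta$. A partition of $\{0,\dots,q\}$ into $\ell+1$ blocks induces at least $\ell$ blocks on $[q]$. By Lemma 2.3(c),
$$\gamma_\ell(T)^2\le p^{54-\ell}/L\le c\,\epsilon^2p^{-\ell}\qquad(1\le\ell\le q).$$
Theorem 2.2 now gives item 1.

The flattenings of $\det_q$ have ranks $\binom qj\le2^q$, so those of $T$ have rank at most $L2^{qk}$. Also $\operatorname{rank}(T)\le LR_q^k$. Since $k\le\lambda\ln p+4$, items 2 and 3 follow. ∎
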